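\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[hmarginratio={1:1}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Sph}{\mathbb{S}}

\begin{document}
\title{Spectral convergence and collapse of graph Laplacians in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Manifold learning, graph Laplacian, spectral convergence, image manifolds, Wasserstein space, Reeb space.}

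\begin{abstract}
We determine the spectral limit of graph Laplacians built from non-smooth metrics on a closed manifold. Among metrics that dominate a Riemannian distance, the classically scaled graph Laplacian converges spectrally to a uniformly elliptic operator if and only if the metric is Lipschitz. Two basic metrics fail this test: the $L^2$ distance between images with moving edges, and the Wasserstein-2 distance between measures that exchange mass across a gap. In both cases we prove that the graph Laplacian still converges, with another scaling, to a Laplacian on a quotient of the manifold. The $L^2$ distance learns the edges and loses the shading, while the Wasserstein-2 distance learns the masses and loses the motion. When the quotient is regular, we find the sharp number of eigenvectors needed to see the lost parameters. The limits are identified through almost everywhere differentiation theorems for the two squared distances.
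\end{abstract}

\maketitle

\section{Introduction}

Let a compact $m$-dimensional manifold $\M$ be embedded in a metric space $(X,d)$, and suppose that we know the distances between points $x_1,\dots,x_n$ sampled from $\M$. Laplacian eigenmaps \cite{BN03} and diffusion maps \cite{CL} build a graph Laplacian from these distances and use its first eigenvectors as coordinates. Which functions on $\M$ do these eigenvectors approximate, and how does the answer depend on $d$?

Xu and Singer \cite{XS} proved that the graph Laplacian converges pointwise when $d^2$ agrees with a squared geodesic distance up to a fourth order error. They asked about spectral convergence, about stability when $d$ is only approximated, and about the regularity of the squared Wasserstein distance near the diagonal. They also noted that no theory explains why one metric does better than another. Their motivating example, a moving disc with the $L^2$ distance, lies outside their assumptions.

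A small variation on that example shows how much the metric matters. Let $c_1,c_2,c_3\in\R^2$ be the vertices of an equilateral triangle of side $3$. For $(\theta,\varphi)\in\Sph^1\times\Sph^1$, consider the probability density
\begin{equation}\label{eq:discs}
\iota(\theta,\varphi)=\sum_{j=1}^3\frac{b_j(\varphi)}{\pi}\,\ind_{B_1(c_j+(\cos\theta,\sin\theta))},
\qquad b_j(\varphi)=\frac13+\frac16\cos\Big(\varphi-\frac{2\pi j}{3}\Big).
\end{equation}
This is an image of three disjoint discs, whose positions depend on $\theta$ and whose brightnesses depend on $\varphi$. We will prove that, in the large sample limit, the eigenvectors of any fixed index become
\begin{itemize}[label={--}]
\item functions of $\theta$ alone, if $d$ is the $L^2$ distance;
\item functions of $\varphi$ alone, if $d$ is the Wasserstein-2 distance $W_2$;
\item eigenfunctions of an elliptic operator on the whole torus, if $d$ is the $L^1$ distance or $W_1$.
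\end{itemize}
Thus two metrics that induce the same topology can produce independent coordinates from the same data, and more samples do not help.

The cause is a separation of scales. Changing $\theta$ by $t$ moves the edges and costs about $\sqrt t$ in $L^2$, whereas changing $\varphi$ by $t$ costs about $t$. For $W_2$ the roles are reversed, because a change in $\varphi$ sends mass across a gap. A kernel $e^{-d^2/2\eps}$ therefore reaches a distance $\eps$ in the rough direction and $\sqrt\eps$ in the smooth one, and the random walk on the graph averages out the smooth direction first. We formalize this with a reference Riemannian metric $g$ and its geodesic distance $d_g$.

\begin{assumption}[Two scales]\label{as:A}
There is a smooth nonconstant map $\beta\colon\M\to\R^l$ such that, up to constant factors,
\[ d^2(x,y)\asymp|\beta(x)-\beta(y)|+d_g^2(x,y)\qquad\text{for all }x,y\in\M. \]
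\end{assumption}

Nothing is assumed about the singularities of $\beta$. Let $a$ be the maximal rank of the differential $\dd\beta$, let $\M_0$ be the open set where this rank is attained, and put $V_x=\ker\dd\beta_x$. By the constant rank theorem, $\M_0$ is covered by coordinate cubes $x=(p,q)\in\R^a\times\R^{m-a}$ in which $\beta$ depends only on $p$. We call these \emph{adapted charts}.

\begin{assumption}[First order expansion]\label{as:B}
There are seminorms $F_x$ on $T_x\M$ with kernel $V_x$ and norms $\|\cdot\|_x$ on $V_x$, measurable in $x\in\M_0$, such that in every adapted chart and for every $(v,w)$,
\[ \eps^{-1}d^2\big(x,\,x+(\eps v,\sqrt\eps\,w)\big)\longrightarrow F_x(v,0)+\|(0,w)\|_x^2\qquad(\eps\to0^+) \]
locally in measure with respect to $x$.
\end{assumption}

The first main result, Theorem \ref{thm:main}, is that under these assumptions the graph Laplacian converges spectrally to an explicit operator. This operator acts only on functions that are constant along the level sets of $\beta$. It lives on the Reeb space of $\beta$, the space of connected components of level sets. If $\beta$ is a Morse function, for instance, the algorithm learns a finite graph, whatever the dimension of $\M$. The theorem tolerates errors $o(\sqrt\eps)$ in the distances, and its sample size is optimal up to a logarithm. When $\beta$ has constant rank, the lost parameters appear only after the order of $\eps^{-a/2}$ eigenvectors (Theorem \ref{thm:threshold}).

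The second main result, Theorem \ref{thm:iff}, characterizes the metrics for which the classical picture holds. If $d\gtrsim d_g$, then the classically scaled graph Laplacian converges spectrally to a uniformly elliptic operator on $\M$ \emph{if and only if} $d\lesssim d_g$. No smoothness is needed.

The third main result is that Assumption \ref{as:B} is automatic in the two cases of most interest. We prove that the squared $L^2$ distance has a first order differential on every bounded $L^1$-Lipschitz family of images, and that $W_2^2$ has one on every $W_1$-Lipschitz family of measures on a ball (Theorems \ref{thm:L2} and \ref{thm:W2}). In both cases Assumption \ref{as:A} implies Assumption \ref{as:B}.

Section \ref{sec:background} contains definitions and related work. Section \ref{sec:spectral} treats spectral convergence, Section \ref{sec:diff} the differentiation theorems, and Section \ref{sec:examples} the applications. The estimates behind Section \ref{sec:spectral} are proved in Appendix \ref{app}.

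\subsection{Notation and assumptions}
Throughout, $(\M,g)$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $m\ge1$, and $d$ is a metric that generates its topology. We write $dV_g$ for the volume and $d\xi$ for Lebesgue measure on $(T_x\M,g_x)$. The points $x_1,x_2,\dots$ are i.i.d.\ with law $\mu=P\,dV_g$, where $P$ is measurable and bounded above and away from zero. An unadorned norm of a function on $\M$ is that of $L^2(\mu)$.

The bandwidth is $\eps=\eps_n\to0$. We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Constants may depend on $\M,g,d,\beta,P$ and the kernel. When a compact subset of a chart has been fixed, they may depend on it too. They never depend on $n$, and estimates involving $n$ are meant for large $n$.

\section{Background}\label{sec:background}

\subsection{Manifold learning}
Let $\eta\colon[0,\infty)\to[0,\infty)$ be continuous, with $\eta(0)>0$ and $\eta(t)=O(t^{-j})$ as $t\to\infty$ for every $j$. The Gaussian kernel corresponds to $\eta(t)=e^{-t/2}$ and the Laplace kernel to $\eta(t)=e^{-\sqrt t/2}$. We are given numbers $\hat d_{ij}=\hat d_{ji}\ge0$, which may depend on $n$, such that almost surely
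\begin{equation}\label{eq:error}
\max_{i,j\le n}|\hat d_{ij}-d(x_i,x_j)|=o(\sqrt\eps).
\end{equation}
Let $W_{ij}=\eta(\hat d_{ij}^{\,2}/\eps)$, and let $D$ be the diagonal matrix of row sums of $W$. The graph Laplacian and its random walk normalization are
\[ L=D-W,\qquad \mathcal L=D^{-1}L. \]

We say that vectors $f_n\in\R^n$ converge to $u\in L^2(\mu)$ if
\begin{equation}\label{eq:vec}
\frac1n\sum_{i=1}^n\big(f_{n,i}-h(x_i)\big)^2\to\int(u-h)^2\,d\mu\qquad\text{for every }h\in C(\M).
\end{equation}
For continuous $u$, this says that the mean squared error at the samples tends to zero.

Let $\En$ be a closed quadratic form whose domain is infinite-dimensional and compactly embedded in $L^2(\mu')$, for some measure $\mu'$. The domain need not be dense. On its closure, $\En$ defines a self-adjoint operator with eigenvalues $\lambda_0\le\lambda_1\le\cdots$. We say that a sequence of matrices \emph{converges spectrally} to $(\En,\mu')$ if two conditions hold. First, the $k$th eigenvalue tends to $\lambda_k$ for every $k$. Second, for any choice of orthonormal eigenvectors, every subsequence has a further subsequence along which the $k$th eigenvector converges to some $u_k$ for every $k$, where $(u_k)$ is an orthonormal eigenbasis with eigenvalues $(\lambda_k)$. Eigenvectors of $L$ are taken orthonormal for $\frac1n f^Tf$. Those of $\mathcal L$ are taken orthonormal for the multiple of $f^TDf$ given in \eqref{eq:forms}.

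\subsection{Metric differentials and optimal transport}
We use four standard results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \cite{Kir} If $d\lesssim d_g$ on a Riemannian manifold, then at almost every $x$ there is a seminorm $F_x$, the \emph{metric differential}, such that $d(x,\exp_x\xi)=F_x(\xi)+o(|\xi|)$.
\item\label{F2} \cite[Section 3.11]{AFP} Let $u\in BV(O)$, where $O\subset\R^m$ is open. Denote its jump set by $\Gamma_u$, the unit normal by $\mathbf n$ and the size of the jump by $[u]$. Fix a unit vector $\xi$. The restrictions of $u$ to almost all lines parallel to $\xi$ have bounded variation, and their variations integrate to at most $|Du|(O)$. They jump exactly where the lines meet $\Gamma_u$, by the amount $[u]$. Integrating the counting measures of these intersections over all lines gives the restriction of $|\mathbf n\cdot\xi|\,\mathcal H^{m-1}$ to $\Gamma_u$.
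\item\label{F3} \cite[Chapter 1]{San} For probability measures on a closed ball in $\R^N$, $W_2^2(\nu,\nu')$ is the maximum of $\int\psi\,d\nu'-\int\phi\,d\nu$ over continuous pairs with $\psi(z')-\phi(z)\le|z-z'|^2$. Maximizers can be chosen with supremum norms and Lipschitz constants that depend only on the ball.
\item\label{F4} \cite[Propositions 8.4.5 and 8.4.6]{AGS} Let $t\mapsto\nu_t$ be Lipschitz for $W_2$. For almost every $t$ there is a vector field $Y$ in the $L^2(\nu_t)$-closure of $\{\nabla\chi:\chi\in C_c^\infty(\R^N)\}$ such that $\|Y\|_{L^2(\nu_t)}$ is the metric derivative and $W_2(\nu_{t+r},(\mathrm{id}+rY)_\#\nu_t)=o(|r|)$.
\end{enumerate}

\subsection{Related work}
Spectral convergence is well understood for Euclidean and geodesic distances \cite{BN06,BIK14,GTS,CGT}, and is known for Fermat distances \cite{GLMM}. For norms \cite{KMZS}, metrics with regular square \cite{XS} and smooth divergences \cite{Xu}, the cited results are pointwise. Antony Oliver et al.\ \cite{ORST}, building on \cite{HMST}, prove $\Gamma$-convergence of graph energies on bi-Lipschitz Wasserstein submanifolds with $C^1$ velocity fields. On general metric measure spaces, Burago, Ivanov and Kurylev \cite{BIK19} and Divol \cite{Div} compare discrete and continuous spectra at a fixed bandwidth. Our concern is the limit as the bandwidth vanishes.

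We follow the variational method of \cite{BIK14,GTS}, which goes back to the nonlocal functionals of \cite{BBM,Pon}. Limits of such functionals on rectifiable spaces are computed in \cite{GT,Gor}, and the sufficiency half of Theorem \ref{thm:iff} is close in spirit to those works. The second moment of a unit ball, which appears in our limits and in \cite{KMZS}, defines the Binet--Legendre metric \cite{MT}.

Donoho and Grimes \cite{DG} observed that families of images with edges are not differentiable in $L^2$, and analyzed Isomap after smoothing the images; see also \cite{WDCB}. Poliakovsky \cite{Pol} showed that integrated squared increments of a bounded $BV$ function detect only its jumps. Theorem \ref{thm:L2} uses the same phenomenon, but we need strong convergence in the parameter. The dual formula in Theorem \ref{thm:W2} is related to the directional derivatives of transport costs used in statistics \cite{SM,HKMS}. Here the support is allowed to move.

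Limit operators on quotients are familiar from collapsing manifolds \cite{Fuk} and from the averaging principle \cite{FW}. Goldberg et al.\ \cite{GZKR} showed that the first eigenvectors can miss a direction on an elongated manifold. In our setting the aspect ratio is created by the metric and diverges as $\eps\to0$. A different loss of information, on unions of manifolds of unequal dimensions, is studied in \cite{BS}. We know of no earlier spectral limit theorem for unsmoothed images with edges, or for families that are not Lipschitz in $W_2$.

\section{Spectral convergence of the graph Laplacian}\label{sec:spectral}

\subsection{Convergence to a Laplacian on the quotient}
Suppose that Assumptions \ref{as:A} and \ref{as:B} hold. Let $s_1(x),\dots,s_a(x)$ be the $a$ largest singular values of $\dd\beta_x$, and put
\[ J=s_1\cdots s_a,\qquad Q=\frac{m+a}{2},\qquad \Psi_x(\xi)=F_x(\xi)+\|\xi^V\|_x^2, \]
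where $\xi^V$ is the orthogonal projection of $\xi$ onto $V_x$. Thus $\M_0=\{J>0\}$. Define
\begin{equation}\label{eq:limit}
\begin{aligned}
\En(u)&=\frac12\int_{\M_0}\int_{T_x\M}\eta(\Psi_x(\xi))\,\dd u_x(\xi)^2\,d\xi\;P(x)^2\,dV_g(x),\\
\omega(x)&=P(x)\int_{T_x\M}\eta(\Psi_x(\xi))\,d\xi .
\end{aligned}
\end{equation}
The domain $\Dom$ of $\En$ consists of the $u\in H^1(\M)$ such that $\En(u)<\infty$ and
\[ \dd u_x|_{V_x}=0\ \text{ for a.e. }x\in\M_0,\qquad \dd u_x=0\ \text{ for a.e. }x\notin\M_0 . \]

For $u\in\Dom$, let $|\dd u|_\beta(x)$ be the least $A$ such that $|\dd u_x(\xi)|\le A|\dd\beta_x\xi|$ for all $\xi$. Assumption \ref{as:A} gives $\Psi_x(\xi)\asymp|\dd\beta_x\xi|+|\xi^V|^2$, uniformly in almost every $x\in\M_0$. A linear change of variables then yields
\begin{equation}\label{eq:comparable}
\En(u)\asymp\int_{\M_0}\frac{|\dd u|_\beta^2}{J}\,dV_g\gtrsim\int_\M|\dd u|^2\,dV_g,\qquad \omega\asymp\frac1J .
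\end{equation}
By Fatou's lemma and Rellich's theorem, $\En$ is closed and $\Dom$ embeds compactly in $L^2(\mu)$.

The domain is also infinite-dimensional. Choose a linear map $\ell\colon\R^l\to\R^a$ such that $\ell\circ\beta$ has rank $a$ somewhere. By Sard's theorem and compactness, the image of $\ell\circ\beta$ contains a closed cube of regular values. If $\phi$ is smooth and supported in this cube, then $u=\phi\circ\ell\circ\beta$ belongs to $\Dom$. The coarea formula gives $\|u\|^2\asymp\int\phi^2$ and $\En(u)\lesssim\int|\nabla\phi|^2$. Taking $k+1$ disjoint bumps of width $\asymp k^{-1/a}$, we obtain for each $k\ge1$
\begin{equation}\label{eq:weyl}
\En(u)\lesssim k^{2/a}\|u\|^2\quad\text{on a subspace of $\Dom$ of dimension }k+1.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:A} and \ref{as:B} hold and that
\begin{equation}\label{eq:sample}
n\eps_n^{Q}/\log n\to\infty .
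\end{equation}
Then the following statements hold almost surely.
\begin{enumerate}[label=(\alph*)]
\item $L/(n\eps_n^{Q+2})$ converges spectrally to $(\En,\mu)$.
\item If $1/J\in L^\alpha(\M)$ for some $\alpha>\max(1,m/2)$, then $\mathcal L/\eps_n^2$ converges spectrally to $(\En,\omega\mu)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:cases}
Suppose that $\beta$ is a submersion with connected fibers onto a submanifold $B\subset\R^l$. Then $\Dom=H^1(B)$, and the limit is a uniformly elliptic operator on $B$. Suppose instead that $\beta$ is a Morse function and $m\ge2$. Then the elements of $\Dom$ are functions on the Reeb graph of $\beta$, and by the coarea formula the limit is a Sturm--Liouville operator on each edge. Part (b) applies in both cases: $1/J$ is bounded in the first, and belongs to $L^\alpha$ for all $\alpha<m$ in the second.
\end{remark}

\begin{remark}
By homogeneity, the inner integral in the definition of $\En$ is a constant times
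\[ \mathrm{vol}\{\xi\in V_x:\|\xi\|_x\le1\}\int_{\{\xi\perp V_x\,:\,F_x(\xi)\le1\}}\dd u_x(\xi)^2\,d\xi . \]
Hence the kernel affects the limit only through a scalar. Also, \eqref{eq:sample} is optimal up to the logarithm. If $\eta$ has compact support and $n\eps^Q\to0$, then by Lemma \ref{lem:volume} most samples in any compact subset of $\M_0$ are isolated vertices.
\end{remark}

To prove the theorem, we first move the graph onto the manifold.

\begin{lemma}\label{lem:partition}
Under Assumption \ref{as:A} and \eqref{eq:sample}, almost surely there are Borel partitions $U_1,\dots,U_n$ of $\M$, for all large $n$, such that
\[ \max_i\sup_{x\in U_i}d(x,x_i)=o(\sqrt\eps),\qquad \max_i|n\mu(U_i)-1|\to0 . \]
\end{lemma}

Fix an outcome for which this and \eqref{eq:error} hold. The rest of the argument is deterministic. Identify $f\in\R^n$ with the function equal to $f_i$ on $U_i$, and let $\Av_n\colon L^2(\mu)\to\R^n$ take $\mu$-averages over the cells. Put $K_n=W_{ij}/(n^2\mu(U_i)\mu(U_j))$ on $U_i\times U_j$. For any $f\in L^2(\mu)$, define
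\begin{gather*}
e_f(x)=\frac{1}{2\eps^{Q+2}}\int K_n(x,y)(f(x)-f(y))^2\,d\mu(y),\qquad \En_n(f)=\int e_f\,d\mu,\\
\omega_n(x)=\eps^{-Q}\int K_n(x,y)\,d\mu(y).
\end{gather*}
For $f\in\R^n$ we then have
\begin{equation}\label{eq:forms}
\frac{f^TLf}{n^2\eps^{Q+2}}=\En_n(f),\qquad \frac{f^Tf}{n}=(1+o(1))\|f\|^2,\qquad \frac{f^TDf}{n^2\eps^Q}=\int f^2\omega_n\,d\mu .
\end{equation}
We show in \eqref{eq:degree} that $\omega_n\gtrsim1$. The next two propositions carry the proof.

\begin{proposition}\label{prop:liminf}
If $\En_n(f_n)+\|f_n\|^2$ is bounded, then $(f_n)$ is precompact in $L^2(\mu)$. If moreover $f_n\to u$, then $u\in\Dom$ and $\En(u)\le\liminf\En_n(f_n)$. Under the hypothesis of Theorem \ref{thm:main}(b), we also have $\int f_n^2\omega_n\,d\mu\to\int u^2\omega\,d\mu$. The same holds along subsequences.
\end{proposition}

\begin{proposition}\label{prop:limsup}
For every $u\in\Dom$ we have $\En_n(u)\to\En(u)$. Moreover, uniformly in $u\in\Dom$,
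\[ \En_n(\Av_nu)\le\En_n(u)\lesssim\En(u)+\|u\|^2,\qquad \|u-\Av_nu\|^2\lesssim\eps^2\En_n(u). \]
\end{proposition}

The quotient can be very singular, so we avoid both a Poincar\'e inequality on it and the density of smooth functions in $\Dom$. For Proposition \ref{prop:liminf}, we show that $\En_n$ controls increments of length $\eps$ in every direction of $\M$, even where $\beta$ degenerates. For Proposition \ref{prop:limsup}, we show that the nonlocal energy of $u$ itself is dominated by the integral in \eqref{eq:comparable}. The proofs of the lemma and of both propositions are in Appendix \ref{app}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
In case (b), $H^1(\M)$ embeds compactly in $L^{2\alpha/(\alpha-1)}$, and hence in $L^2(\omega\mu)$ by H\"older's inequality. So the limit has discrete spectrum in both cases. By \eqref{eq:forms}, Proposition \ref{prop:liminf} and polarization, the discrete inner product of two convergent sequences of bounded energy tends to the inner product of their limits, taken in $L^2(\mu)$ in case (a) and in $L^2(\omega\mu)$ in case (b).

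Let $\lambda_k^n$ and $f_n^k$ be the rescaled eigenvalues and the eigenvectors. Apply $\Av_n$ to the span of the first $k+1$ eigenfunctions of $\En$. Pointwise convergence of quadratic forms on this finite-dimensional space is uniform on its unit sphere. Proposition \ref{prop:limsup} and the min-max principle therefore give $\limsup_n\lambda_k^n\le\lambda_k$.

By Proposition \ref{prop:liminf} and a diagonal argument, every subsequence has a further subsequence along which $\lambda_k^n\to\lambda_k'$ and $f_n^k\to u_k$ in $L^2(\mu)$ for all $k$. The $u_k\in\Dom$ are orthonormal, and
\[ \En\Big(\sum_{i\le k}c_iu_i\Big)\le\sum_{i\le k}c_i^2\lambda_i' \]
for all coefficients $c_i$. The min-max principle gives $\lambda_k\le\lambda_k'$, so $\lambda_k'=\lambda_k$. Now $u_k$ is orthogonal to $u_0,\dots,u_{k-1}$ and $\En(u_k)\le\lambda_k$. By induction, $u_k$ is an eigenfunction with eigenvalue $\lambda_k$. Finally, convergence in $L^2(\mu)$ implies \eqref{eq:vec}, by Lemma \ref{lem:partition}.
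\end{proof}

\subsection{A necessary and sufficient condition for the classical limit}
Call a quadratic form \emph{uniformly elliptic} if its domain is $H^1(\M)$ and it is comparable to $\int|\dd u|^2dV_g$.

\begin{theorem}\label{thm:iff}
Suppose that $d\gtrsim d_g$ and $n\eps_n^{m/2}/\log n\to\infty$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $d\lesssim d_g$.
\item Almost surely, $L/(n\eps_n^{m/2+1})$ converges spectrally to $(\En,\mu)$ for a uniformly elliptic form $\En$.
\end{enumerate}
In this case $\mathcal L/\eps_n$ also converges spectrally to $(\En,\omega\mu)$ almost surely. Here $\En$ and $\omega$ are given by \eqref{eq:limit} with $\M_0=\M$ and $\Psi_x=F_x^2$, where $F_x$ is the metric differential of $d$.
\end{theorem}

\begin{proof}
Assume (i). The metric $\sqrt d$ satisfies Assumption \ref{as:A} with $\beta$ any smooth embedding, so that $a=Q=m$. It satisfies Assumption \ref{as:B} by \ref{F1}. Apply Theorem \ref{thm:main} to $\sqrt d$, with kernel $t\mapsto\eta(t^2)$, bandwidth $\sqrt\eps$ and observed distances $\hat d_{ij}^{1/2}$. These have error $o(\eps^{1/4})$, as required, and they produce the same matrix $W$. This proves (ii) and the last two assertions.

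Assume (ii). For $h\in C(\M)$, put
\[ q_n(h)=\frac{1}{2n^2\eps^{m/2+1}}\sum_{i,j}W_{ij}|h(x_i)-h(x_j)|^2 . \]
Expand $(h(x_i))_i$ in the eigenvectors, keep finitely many terms, and pass to a subsequence along which the eigenvectors converge. This gives
\begin{equation}\label{eq:converse}
\limsup_n q_n(h)\ge\sum_k\lambda_k\langle h,u_k\rangle^2=\En(h),
\end{equation}
where $\En(h)=\infty$ if $h\notin H^1(\M)$. On the other hand, \eqref{eq:error}, the decay of $\eta$ and $d\gtrsim d_g$ give
\[ W_{ij}\,d^2(x_i,x_j)\lesssim\eps\,\big(1+d_g^2(x_i,x_j)/\eps\big)^{-m}. \]
Lemma \ref{lem:partition}, applied to $\sqrt{d_g}$ with bandwidth $\sqrt\eps$, lets us compare the sum over $j$ with an integral. Hence, almost surely,
\begin{equation}\label{eq:rows}
\max_i\sum_jW_{ij}\,d^2(x_i,x_j)\lesssim n\eps^{m/2+1}.
\end{equation}

Fix $z\in\M$ and let $u=d(\cdot,z)$. Since $|u(x)-u(y)|\le d(x,y)$, \eqref{eq:converse} and \eqref{eq:rows} show that $u\in H^1(\M)$. Now let $h=\chi\cdot(\cos\Lambda u,\sin\Lambda u)$, where $\chi$ is smooth and $\Lambda>0$. Then
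\[ |\dd h|^2\ge\Lambda^2\chi^2|\dd u|^2,\qquad |h(x)-h(y)|\le(\Lambda|\chi(x)|+C_\chi)\,d(x,y). \]
Applying \eqref{eq:converse} and \eqref{eq:rows} to the two components of $h$, we get
\[ \Lambda^2\int\chi^2|\dd u|^2\,d\mu\lesssim\int(\Lambda|\chi|+C_\chi)^2\,d\mu . \]
Divide by $\Lambda^2$ and let $\Lambda\to\infty$. Since $\chi$ is arbitrary, $|\dd u|\le C$ almost everywhere, with $C$ independent of $z$. As $u$ is continuous and $u(z)=0$, we conclude that $d(\cdot,z)\le Cd_g(\cdot,z)$.
\end{proof}

The first order approximation assumed in \cite[Assumption 1]{XS} implies that $d\asymp d_g$ and that $F_x$ is the norm of $g_x$. On a closed manifold it therefore suffices for spectral convergence to the usual weighted Laplace--Beltrami operator. The fourth order condition in \cite[Assumption 2]{XS} is not needed for this.

\begin{remark}\label{rmk:immersed}
The hypothesis $d\gtrsim d_g$ is a mild nondegeneracy condition. Call a family $(\nu_x)$ of probability measures on a ball \emph{immersed} if $x\mapsto\int\phi\,d\nu_x$ is $C^1$ for all smooth $\phi$, and no nonzero tangent vector annihilates all of these functions. By compactness, finitely many of them form a $C^1$ immersion of $\M$. If the family is also injective, it follows that $W_p\ge W_1\gtrsim d_g$ for all $p\ge1$. For such families, the classical limit exists exactly when the family is Lipschitz in $W_p$.
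\end{remark}

\subsection{The number of eigenvectors needed to see the manifold}
Theorem \ref{thm:main} concerns eigenvectors of fixed index. We now let the index grow. For $h\in C(\M)$, let $R_k(h)$ be the minimum of $\frac1n\sum_i(h(x_i)-f_i)^2$ over $f$ in the span of the first $k$ eigenvectors, either of $L$ or of $\mathcal L$. Let $\mathcal H$ be the space of $u\in L^2(\mu)$ that are independent of $q$ in every adapted chart.

\begin{theorem}\label{thm:threshold}
In the setting of Theorem \ref{thm:main}, suppose that $\beta$ has constant rank $a$. Almost surely, the following hold for every $h\in C(\M)$ and $1\le k_n<n$.
\begin{enumerate}[label=(\alph*)]
\item If $k_n\eps_n^{a/2}\to0$, then $\liminf_nR_{k_n}(h)\ge\min_{u\in\mathcal H}\|h-u\|^2$.
\item If $k_n\eps_n^{a/2}\to\infty$, then $R_{k_n}(h)\to0$.
\end{enumerate}
\end{theorem}

Thus regression on $o(\eps^{-a/2})$ eigenvectors is inconsistent for every target that varies along the level sets of $\beta$, even when all labels are known exactly. The proof is in Appendix \ref{app:threshold}.

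\section{Differentiability of $d^2$}\label{sec:diff}

Under Assumption \ref{as:A}, $d\asymp d_g$ on each level set of $\beta$. By \ref{F1} and Fubini's theorem, at almost every $x\in\M_0$ there is a norm $\|\cdot\|_x$ on $V_x$ such that, in adapted charts,
\begin{equation}\label{eq:fiber}
d(x,x+(0,w))=\|(0,w)\|_x+o(|w|).
\end{equation}
Two things remain in order to verify Assumption \ref{as:B}. We must differentiate $d^2$ in the rough directions, where \ref{F1} does not apply because $d^2$ need not be a metric. We must also show that rough and smooth increments do not interact. Once this is done, Assumption \ref{as:A} forces $\ker F_x=V_x$.

\subsection{The $L^2$ distance}

\begin{theorem}\label{thm:L2}
Let $\Omega\subset\R^N$ be bounded and open, and let $(f_x)_{x\in\M}$ be uniformly bounded functions on $\Omega$ with $\|f_x-f_y\|_{L^1}\lesssim d_g(x,y)$. Put $d(x,y)=\|f_x-f_y\|_{L^2}$. There is a measurable family of seminorms $F_x$ on $T_x\M$ such that, in every chart and for every $\xi\in\R^m$,
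\[ t^{-1}d^2(x,x+t\xi)\to F_x(\xi)\quad\text{in }L^1_{\mathrm{loc}}\qquad(t\to0^+). \]
If $d$ satisfies Assumption \ref{as:A}, then it satisfies Assumption \ref{as:B} with these seminorms.
\end{theorem}

\begin{proof}
\textbf{1. One variable.} Let $u$ be a bounded, right-continuous function of bounded variation on an interval. The difference between $(u(s+t)-u(s))^2$ and the sum of the squared jumps in $(s,s+t]$ is the $Du\otimes Du$-measure of $(s,s+t]^2$ with the diagonal removed. The integral of its absolute value over $s$ is therefore at most
\[ t\,(|Du|\otimes|Du|)\{(s',s''):0<|s'-s''|<t\}=o(t). \]
This integral is also at most $4t\|u\|_\infty$ times the total variation of $u$.

\textbf{2. Several variables.} Let $O$ be an open cube compactly contained in a chart, and let $E\subset O$ be compact. For bounded $u\in BV(O)$, let $\sigma^u_\xi$ be the restriction of $[u]^2|\mathbf n\cdot\xi|\,\mathcal H^{m-1}$ to $\Gamma_u$. By homogeneity we may take $|\xi|=1$. For a measure $\sigma$, put $T_t\sigma=t^{-1}\int_0^t\sigma(\cdot+s\xi)\,ds$. By \ref{F2}, the density of $T_t\sigma_\xi^u$ at $x$ is $t^{-1}$ times the sum of the squared jumps between $x$ and $x+t\xi$. Step 1 and dominated convergence over lines give
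\begin{equation}\label{eq:slice}
\big\|t^{-1}(u(\cdot+t\xi)-u)^2-T_t\sigma^u_\xi\big\|_{L^1(E)}\to0,
\end{equation}
and the left side is at most $4\|u\|_\infty|Du|(O)$.

\textbf{3. Integration over pixels.} Choose a jointly measurable version $f(x,z)$ of $f_x(z)$. Apply Fatou's lemma to the difference quotients in the coordinate directions. The $L^1$-Lipschitz bound shows that $f(\cdot,z)\in BV(O)$ for almost every $z$, with total variation integrable in $z$. By \eqref{eq:slice}, $\sigma_\xi^{f(\cdot,z)}$ is a weak limit of quantities measurable in $z$. We can thus define $\sigma_\xi=\int_\Omega\sigma_\xi^{f(\cdot,z)}dz$, and integrating \eqref{eq:slice} gives
\[ \|t^{-1}d^2(\cdot,\cdot+t\xi)-T_t\sigma_\xi\|_{L^1(E)}\to0 . \]
Now $d^2\lesssim d_g$, and $T_t\sigma_\xi\to\sigma_\xi$ weakly. So $\sigma_\xi$ has a density $F_x(\xi)\lesssim|\xi|$. It follows that $T_t\sigma_\xi$ converges to this density in $L^1(E)$, which is the required limit.

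We have $\sigma_{\xi+\xi'}\le\sigma_\xi+\sigma_{\xi'}$ and $\sigma_{c\xi}=|c|\sigma_\xi$. Choosing the densities for rational $\xi$ and extending by continuity makes $F_x$ a seminorm. A change of chart moves $x+t\xi$ by $O(t^2)$, and $d^2$ is Lipschitz in each variable. Hence the limit, which holds locally in measure on $T\M$, does not depend on the chart.

\textbf{4. No interaction.} Suppose that Assumption \ref{as:A} holds. In an adapted chart, write
\[ \frac{f(p+\eps v,q+\sqrt\eps w,z)-f(p,q,z)}{\sqrt\eps}=A_\eps+B_\eps,\qquad A_\eps=\frac{f(p+\eps v,q,z)-f(p,q,z)}{\sqrt\eps}. \]
The family is $L^2$-Lipschitz in $q$, so $f$ has weak $q$-derivatives in $L^2(O\times\Omega)$. Therefore $B_\eps\to w\cdot\nabla_qf$ strongly in $L^2(E\times\Omega)$. The functions $|A_\eps|$ are bounded in $L^2(E\times\Omega)$ and are $O(\sqrt\eps)$ in $L^1(E\times\Omega)$, so they tend weakly to zero. Hence $A_\eps B_\eps\to0$ in $L^1(E\times\Omega)$, and
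\[ \int_\Omega(A_\eps+B_\eps)^2\,dz\to F_x(v,0)+\int_\Omega(w\cdot\nabla_qf)^2\,dz\quad\text{in }L^1(E). \]
Taking $v=0$ and using \eqref{eq:fiber} identifies the last term with $\|(0,w)\|_x^2$.
\end{proof}

\subsection{The Wasserstein distance}
Let $(\nu_x)_{x\in\M}$ be probability measures on a closed ball $\Omega\subset\R^N$ with $W_1(\nu_x,\nu_y)\lesssim d_g(x,y)$. Call $x$ \emph{regular} if $y\mapsto\int\phi\,d\nu_y$ is differentiable at $x$ for every $\phi\in C^1(\R^N)$. Denote the derivative in the direction $\xi$ by $\langle\partial_\xi\nu_x,\phi\rangle$. These functions have Lipschitz constant $\lesssim\sup_\Omega|\nabla\phi|$, so Rademacher's theorem for a countable dense set of $\phi$ shows that almost every point is regular. Let $S_x$ be the support of $\nu_x$, and put
\[ \mathcal C_x=\big\{\phi\in C^1(\R^N):\ \nabla\phi(z)=0\ \text{ and }\ |\phi(z)-\phi(z')|\le|z-z'|^2\ \text{ for all }z,z'\in S_x\big\}. \]

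\begin{theorem}\label{thm:W2}
If $x$ is regular and $x(t)$ is a $C^1$ curve with $x(0)=x$ and $x'(0)=\xi$, then
\begin{equation}\label{eq:W2}
\lim_{t\to0^+}\frac{W_2^2(\nu_x,\nu_{x(t)})}{t}=F_x(\xi)\coloneqq\sup_{\phi\in\mathcal C_x}\langle\partial_\xi\nu_x,\phi\rangle .
\end{equation}
If $d(x,y)=W_2(\nu_x,\nu_y)$ satisfies Assumption \ref{as:A}, then it satisfies Assumption \ref{as:B} with these seminorms.
\end{theorem}

\begin{proof}
Write $\nu=\nu_x$, $\nu_t=\nu_{x(t)}$ and $S=S_x$. Choose couplings $\gamma_t$ of $\nu$ and $\nu_t$ with $\int|z-z'|\,d\gamma_t\le Ct$.

\textbf{1. Negligible integrands.} Suppose that continuous functions $H_t$ on $S\times\Omega$ converge uniformly to a function that vanishes on $S\times S$. Suppose also that $H_t(z,z')\le\varpi(|z-z'|)\,|z-z'|$, where $\varpi$ is increasing, independent of $t$, and $\varpi(0^+)=0$. We claim that
\begin{equation}\label{eq:negligible}
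\limsup_{t\to0^+}\frac1t\int H_t\,d\gamma_t\le0 .
\end{equation}
Fix $\tau>0$. There is a neighborhood $U$ of $S$ such that $H_t(z,z')\le\tau^2$ for $z'\in U$ and small $t$. Take a smooth $\chi\ge0$ that vanishes on $S$ and is at least $1$ on $\Omega\setminus U$. The function $y\mapsto\int\chi\,d\nu_y$ is differentiable at $x$ and attains its minimum value $0$ there. Hence $\nu_t(\Omega\setminus U)=o(t)$.

The pairs with $|z-z'|\le\tau$ contribute at most $C\varpi(\tau)t$ to the integral. The other pairs have mass at most $Ct/\tau$, so they contribute at most $C\tau t+o(t)$. Letting $\tau\to0$ proves \eqref{eq:negligible}. The same argument works along any sequence $t\to0^+$.

\textbf{2. Upper bound.} Let $(\phi_t,\psi_t)$ be maximizers as in \ref{F3} for $(\nu,\nu_t)$. Choose a sequence that realizes the upper limit in \eqref{eq:W2}, and along which they converge uniformly to $(\phi_0,\psi_0)$. Then $\psi_0(z')-\phi_0(z)\le|z-z'|^2$ and $\int(\psi_0-\phi_0)\,d\nu=0$. It follows that $\psi_0=\phi_0$ on $S$, and so $|\phi_0(z)-\phi_0(z')|\le|z-z'|^2$ on $S$.

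Whitney's theorem \cite{Whi} extends a function on a compact set whose increments are uniformly $o(|z-z'|)$ to a $C^1$ function with zero gradient on that set. So there is $\phi\in\mathcal C_x$ equal to $\phi_0$ on $S$. Step 1 applies to
\[ H_t(z,z')=\psi_t(z')-\phi_t(z)-\phi(z')+\phi(z), \]
and gives $W_2^2(\nu,\nu_t)\le\int\phi\,d(\nu_t-\nu)+o(t)\le tF_x(\xi)+o(t)$ along the sequence.

\textbf{3. Lower bound.} Let $\phi\in\mathcal C_x$ and $0<\theta<1$, and put $\psi(z')=\min_{z''\in S}\{\theta\phi(z'')+|z''-z'|^2\}$. Then $\psi=\theta\phi$ on $S$. For $z,z''\in S$, convexity of the square gives
\[ \theta\phi(z)-\theta\phi(z'')\le\theta|z-z''|^2\le|z''-z'|^2+\frac{\theta}{1-\theta}|z-z'|^2 . \]
Thus $\theta\phi(z)-\psi(z')\le\frac\theta{1-\theta}|z-z'|^2$. Since $\nabla\phi=0$ on $S$, Step 1 applies to $H_t(z,z')=\theta\phi(z')-\psi(z')$. By \ref{F3},
\[ W_2^2(\nu,\nu_t)\ge\int\psi\,d\nu_t-\theta\int\phi\,d\nu\ge\theta t\,\langle\partial_\xi\nu_x,\phi\rangle-o(t). \]
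This proves \eqref{eq:W2}. The supremum is finite because $W_2^2\lesssim W_1$, and it is a seminorm because $\mathcal C_x=-\mathcal C_x$.

\textbf{4. No interaction.} Suppose that Assumption \ref{as:A} holds. Fix an adapted chart and $(v,w)$, and put $r=\sqrt\eps$. The family is $W_2$-Lipschitz along each line parallel to $(0,w)$. Let $x$ be a regular point at which \eqref{eq:fiber} holds, and at which \ref{F4} holds along this line, with vector field $Y$. Put $\nu'=\nu_{x+(r^2v,0)}$ and $\nu''=\nu_{x-(0,rw)}$.

Let $\chi\in C_c^\infty(\R^N)$. We have $\nabla\chi(z)\cdot(z'-z)=\chi(z')-\chi(z)+O(|z-z'|^2)$ and $\int\chi\,d(\nu'-\nu)=O(r^2)$. So, uniformly over couplings $\gamma$ of $\nu$ and $\nu'$,
\[ \int|z'-z+r\nabla\chi(z)|^2\,d\gamma=(1+O(r))\int|z'-z|^2\,d\gamma+r^2\|\nabla\chi\|_{L^2(\nu)}^2+O(r^3). \]
For small $r$ the map $\mathrm{id}-r\nabla\chi$ is a homeomorphism. Minimizing over $\gamma$ and using \eqref{eq:W2}, we obtain
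\[ r^{-2}W_2^2\big((\mathrm{id}-r\nabla\chi)_\#\nu,\nu'\big)\to F_x(v,0)+\|\nabla\chi\|^2_{L^2(\nu)} . \]
By \ref{F4}, the distance from $(\mathrm{id}-r\nabla\chi)_\#\nu$ to $\nu''$ is at most $r\|\nabla\chi-Y\|_{L^2(\nu)}+o(r)$. Letting $\nabla\chi\to Y$ and using the triangle inequality gives
\[ r^{-2}W_2^2(\nu'',\nu')\to F_x(v,0)+\|(0,w)\|_x^2 . \]
The set of $x$ where this limit fails is measurable and meets almost every line in a null set, so it is null. By Assumption \ref{as:A} the left side is locally bounded, so the convergence holds in $L^1_{\mathrm{loc}}$. Translating $x$ by $(0,rw)$ gives Assumption \ref{as:B}.
\end{proof}

\begin{remark}
By \ref{F3}, the function $y\mapsto W_2^2(\nu_x,\nu_y)$ is Lipschitz. At a regular point $x$ it is therefore differentiable if and only if $F_x=0$. This answers the regularity question of \cite{XS} at first order. If any two points of $S_x$ are joined by a rectifiable curve in $S_x$, then every $\phi\in\mathcal C_x$ is constant on $S_x$. Step 1 with $H_t=\phi(z')-\phi(z)$ then shows that $F_x=0$.
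\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Images with edges}
Let $\Omega\subset\R^N$ be bounded and open, and let $\beta\colon\M\to\R^l$ be smooth and nonconstant. Let $G_1,\dots,G_k$ be smooth functions of $(b,z)\in\R^l\times\R^N$, with $\nabla_zG_j\ne0$ wherever $G_j=0$. For each $I\subset\{1,\dots,k\}$, let $h_I$ be a smooth function on $\M\times\R^N$. Define images on $\Omega$ by
\[ f_x(z)=h_I(x,z),\qquad\text{where }I=\{j:G_j(\beta(x),z)>0\}. \]
The edges of $f_x$ are the sets $\{G_j(\beta(x),\cdot)=0\}$. They may cross, so the model allows occlusion as well as changes of shading. Assume that $x\mapsto f_x$ is injective, and that all parameters are visible in the following sense, for every $x$.
\begin{enumerate}[label=(\roman*)]
\item For each nonzero $e\in\R^l$, some $z\in\Omega$ lies on exactly one edge, say the $j$th, and is such that $f_x$ jumps at $z$ and $e\cdot\nabla_bG_j(\beta(x),z)\ne0$.
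\item For each nonzero $\xi\in\ker\dd\beta_x$, some $z\in\Omega$ lies on no edge and has $\partial_\xi f_x(z)\ne0$.
\end{enumerate}

\begin{proposition}\label{prop:images}
For such a family, the $L^2$ distance satisfies Assumptions \ref{as:A} and \ref{as:B} with the edge parameter $\beta$. The $L^1$ distance is comparable to $d_g$.
\end{proposition}

\begin{proof}
We show that for $s=1,2$,
\begin{equation}\label{eq:images}
\|f_x-f_y\|_{L^s}^s\asymp|\beta(x)-\beta(y)|+d_g^s(x,y).
\end{equation}
The claims then follow from Theorem \ref{thm:L2}. If the set $I$ at $z$ differs for $x$ and $y$, then $|G_j(\beta(x),z)|\lesssim|\beta(x)-\beta(y)|$ for some $j$. Such $z$ form a set of measure $\lesssim|\beta(x)-\beta(y)|$. Elsewhere $|f_x-f_y|\lesssim d_g(x,y)$. This proves the upper bound.

Suppose that the lower bound fails along distinct points $y_n,y_n'$. By compactness and injectivity, we may assume that both tend to a point $x$, and that the direction of $y_n'-y_n$ tends to some $\xi$. Put $\Delta_n=\beta(y_n')-\beta(y_n)$. Passing to a subsequence, either $\Delta_n=0$ for all $n$ or the direction of $\Delta_n$ tends to some $e$. In the latter case, take $z$ as in (i). Near $z$, the two positions of the edge enclose a region of measure $\gtrsim|\Delta_n|$, on which $|f_{y_n}-f_{y_n'}|\gtrsim1$. In both cases the left side of \eqref{eq:images} is $\gtrsim|\Delta_n|$.

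If $\dd\beta_x\xi\ne0$, then $|\Delta_n|\gtrsim d_g(y_n,y_n')$. Otherwise (ii) gives $|f_{y_n}-f_{y_n'}|\gtrsim d_g(y_n,y_n')$ on a fixed ball. Either way we reach a contradiction.
\end{proof}

So on these images, the $L^2$ distance retains only the parameters that move edges. This gives invariance to lighting when lighting is a nuisance, and it loses information when the intensities are of interest. By Theorem \ref{thm:iff}, the $L^1$ distance retains every parameter.

\begin{example}[The rotating ball]
For the rotating ball of \cite[Section 5.1]{XS}, the normalized $L^2$ distance satisfies $d^2(\theta,\theta+t)=|t|+O(|t|^3)$. The experiments there show no convergence under the classical scaling. Theorem \ref{thm:main} applies with $m=a=1$ and $F_\theta(\xi)=|\xi|$. Take uniform samples and the Gaussian kernel. Since $\frac12\int \xi^2e^{-|\xi|/2}d\xi=4\int e^{-|\xi|/2}d\xi$, the matrices $\mathcal L/(4\eps_n^2)$ converge spectrally to $-d^2/d\theta^2$ whenever $n\eps_n/\log n\to\infty$. The circle is recovered, with effective length scale $\eps$ in place of $\sqrt\eps$.
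\end{example}

\subsection{Mixtures with varying masses}
Let $\varrho_1,\dots,\varrho_l$ be arbitrary probability measures with compact supports $\Omega_j\subset\R^{N'}$. Let $\Phi_j\colon\M\times\R^{N'}\to\R^N$ be smooth, and let $\beta$ be a smooth nonconstant map from $\M$ to the probability simplex in $\R^l$. Put
\[ \nu_x=\sum_{j=1}^l\beta_j(x)\,\Phi_j(x,\cdot)_\#\varrho_j . \]
This models an object whose parts deform while their occupancies vary. Assume that for each $x$ the parts $\Phi_j(x,\Omega_j)$ are pairwise disjoint. Assume also that the family is injective and immersed, in the sense of Remark \ref{rmk:immersed}.

\begin{proposition}\label{prop:mixtures}
For such a family, $W_2$ satisfies Assumptions \ref{as:A} and \ref{as:B} with the vector of masses $\beta$. The distance $W_1$ is comparable to $d_g$.
\end{proposition}

\begin{proof}
Transport the mass $\min(\beta_j(x),\beta_j(y))$ of the $j$th part along $\Phi_j$, and transport the remainder arbitrarily. This gives $W_s^s\lesssim|\beta(x)-\beta(y)|+d_g^s$ for $s=1,2$. Remark \ref{rmk:immersed} gives $W_2\ge W_1\gtrsim d_g$. For nearby $x$ and $y$, parts with different indices are uniformly separated. Every coupling moves mass at least $\frac12\sum_j|\beta_j(x)-\beta_j(y)|$ between such parts, so $W_2^2\gtrsim|\beta(x)-\beta(y)|$. Now apply Theorem \ref{thm:W2}.
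\end{proof}

If all masses are positive and each part is rectifiably connected, then \eqref{eq:W2} becomes
\[ F_x(\xi)=\max\Big\{\sum_j\phi_j\,\dd\beta_j(\xi):\ |\phi_i-\phi_j|\le\operatorname{dist}\big(\Phi_i(x,\Omega_i),\Phi_j(x,\Omega_j)\big)^2\Big\}. \]
The rough part of the geometry is then determined by the gaps between the parts.

\begin{example}[Two parts]
Suppose that $l=2$, $m\ge2$, and the mass $\beta_1$ is a Morse function, which is the generic case. By Remark \ref{rmk:cases}, Laplacian eigenmaps with $W_2$ converge to eigenfunctions on the Reeb graph of $\beta_1$. The limiting embedding factors through a finite graph, however the two parts move. With $W_1$, which is approximated in the method of \cite{ZMKS}, the limit is uniformly elliptic on $\M$.
\end{example}

\begin{example}[Three discs]
Both propositions apply to \eqref{eq:discs}. Take uniform samples and the Gaussian kernel, and write $(\dot\theta,\dot\varphi)$ for a tangent vector.

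For $L^2$ we have $\beta=(\cos\theta,\sin\theta)$. A unit disc and its translate by $t$ have symmetric difference of area $4t+o(t)$. Hence $F=4\pi^{-2}|\dot\theta|\sum_jb_j^2$, while the squared norm on the fibers is $\pi^{-1}\dot\varphi^2\sum_j(b_j')^2$. Both sums are constant. So the limit is a multiple of $-\partial_\theta^2$, acting on functions of $\theta$.

For $W_2$ we have $\beta=(b_1,b_2,b_3)$. All gaps equal $1$, so $F=r(\varphi)|\dot\varphi|$ with $r=\frac12\sum_j|b_j'|$, and the norm on the fibers is $|\dot\theta|$. So $\mathcal L/\eps^2$ converges to $-4r\,\partial_\varphi(r^{-3}\partial_\varphi)$, acting on functions of $\varphi$.

In either case, Theorem \ref{thm:threshold} shows that the order of $\eps^{-1/2}$ eigenvectors are needed to see the other angle. For $L^1$ and $W_1$, Theorem \ref{thm:iff} gives a uniformly elliptic limit on the torus.
\end{example}

\section{Conclusion}
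Among nondegenerate metrics, the classical spectral limit exists exactly for the Lipschitz ones. For metrics with two scales, the graph Laplacian still has a limit, but the limit sees only the rough parameters. The choice between $L^2$ and $W_2$ can therefore decide which parameters are learned at all, whereas $L^1$ and $W_1$ retain all of them in the models above.

Several questions remain. We do not obtain rates, which would require a quantitative form of Assumption \ref{as:B}. We treat the random walk normalization only when $1/J$ is sufficiently integrable, and we do not treat manifolds with boundary or metrics with more than two scales. Finally, Theorem \ref{thm:W2} describes $W_2^2$ only to first order, and leaves open its higher regularity at points where $F_x=0$.

\appendix

\section{Proofs for Section \ref{sec:spectral}}\label{app}

\subsection{Volumes of balls and proof of Lemma \ref{lem:partition}}
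For $\xi\in T_x\M$ and $t>0$, put
\[ \rho_x(\xi)=|\dd\beta_x\xi|+|\xi|^2,\qquad Z_t(x)=\prod_{i=1}^a\frac{1}{s_i(x)+\sqrt t}. \]
Then $Z_t\gtrsim1$ for $t\le1$, and $Z_t$ increases to $1/J$ as $t$ decreases to $0$. Fix $r_0$ smaller than the injectivity radius. Assumption \ref{as:A} and Taylor's formula for $\beta$ give
\begin{equation}\label{eq:taylor}
d^2\big(\exp_x(-t\xi),\exp_x((1-t)\xi)\big)\asymp\rho_x(\xi)\qquad(|\xi|<r_0,\ 0\le t\le1).
\end{equation}

\begin{lemma}\label{lem:volume}
Fix $j>Q+2$. Uniformly in $x\in\M$ and $0<t\le1$,
\begin{gather*}
\mu\{y:d^2(x,y)\le t\}\asymp t^QZ_t(x),\qquad \int_\M\Big(1+\frac{d^2(x,y)}{t}\Big)^{-j}d\mu(y)\lesssim t^QZ_t(x),\\
\int_{T_x\M}\Big(1+\frac{\rho_x(\xi)}{t}\Big)^{-j}\rho_x(\xi)^2\,d\xi\lesssim t^{Q+2}Z_t(x).
\end{gather*}
\end{lemma}

\begin{proof}
Use an orthonormal basis of right singular vectors of $\dd\beta_x$. For every $t>0$, the set $\{\rho_x\le t\}$ lies between two boxes with $a$ sides comparable to $t/(s_i+\sqrt t)$ and $m-a$ sides comparable to $\sqrt t$. Its volume is thus comparable to $t^QZ_t(x)$. By \eqref{eq:taylor}, this gives the first estimate for small $t$. For $t$ bounded below, both sides are comparable to $1$. The other two estimates follow by summing over the sublevel sets at heights $2^it$, $i\ge0$, and using $Z_{2^it}\le Z_t$.
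\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
Choose $\delta=\delta_n\to0$ so slowly that $n\delta^2(\delta\eps)^Q/\log n\to\infty$. Take the Voronoi partition of a maximal $\sqrt{\delta\eps}$-separated subset of $(\M,d)$. Its cells have diameter at most $2\sqrt{\delta\eps}$. By Lemma \ref{lem:volume} they have measure $\gtrsim(\delta\eps)^Q$, so there are at most $n$ of them for large $n$.

By Chernoff's inequality, the number of samples in a cell $U$ differs from $n\mu(U)$ by more than $\delta n\mu(U)$ with probability at most $2e^{-\delta^2n\mu(U)/3}$. By a union bound and the Borel--Cantelli lemma, almost surely this happens for no cell once $n$ is large. Since $\mu$ has no atoms, we can split each cell into sets of equal measure, one for each sample that it contains.
\end{proof}

\subsection{Estimates for the kernel}
Lemma \ref{lem:partition}, \eqref{eq:error} and the triangle inequality give $|\hat d_{ij}-d(x,y)|=o(\sqrt\eps)$ on $U_i\times U_j$, uniformly in $i,j$. Hence
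\begin{equation}\label{eq:kernel}
\sup\big|K_n-\eta(d^2/\eps)\big|\to0,\qquad K_n\le C_j(1+d^2/\eps)^{-j}\quad\text{for every }j.
\end{equation}
In particular, there is $c_0>0$ such that $K_n\gtrsim1$ wherever $d^2\le4c_0\eps$. By Lemma \ref{lem:volume},
\begin{equation}\label{eq:degree}
1\lesssim\omega_n\asymp Z_\eps\le1/J .
\end{equation}

Suppose that $d^2(x,y)\le c_0\eps$. On the set $\{z:d^2(x,z)\le c_0\eps\}$, both $K_n(x,z)$ and $K_n(y,z)$ are $\gtrsim1$. Integrating $(f(x)-f(y))^2\le2(f(x)-f(z))^2+2(f(y)-f(z))^2$ over this set gives
\begin{equation}\label{eq:twopoint}
Z_\eps(x)\,(f(x)-f(y))^2\lesssim\eps^2\big(e_f(x)+e_f(y)\big)\qquad\text{if }d^2(x,y)\le c_0\eps .
\end{equation}

Let $E'$ be a closed cube in an adapted chart. On $E'$ we have $d^2\asymp|p-p'|+|q-q'|^2$. A translation by $\zeta=(\eps v,\sqrt\eps w)$ can thus be split into $O(1+|v|+|w|)$ equal steps, to each of which \eqref{eq:twopoint} applies. Therefore
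\begin{equation}\label{eq:translate}
\|f(\cdot+\zeta)-f\|_{L^2(E'\cap(E'-\zeta))}\lesssim(1+|v|+|w|)\,\eps\,\En_n(f)^{1/2}.
\end{equation}

Finally, we rescale the kernel. Let $E$ be a closed cube in the interior of $E'$, and write $d\mu=\tilde P\,dx$ in the chart. For $x\in E$ and $y=x+(\eps v,\sqrt\eps w)$, put
\[ \kappa_n(x,v,w)=K_n(x,y)\tilde P(x)\tilde P(y)\ind_{E'}(y),\qquad \kappa(x,v,w)=\eta\big(F_x(v,0)+\|(0,w)\|_x^2\big)\tilde P(x)^2 . \]
By \eqref{eq:kernel}, Assumption \ref{as:B} and the continuity of translations in $L^1$, we have $\kappa_n\to\kappa$ in measure on $E$ for every $(v,w)$. Also $\kappa_n\le C_j(1+|v|+|w|)^{-j}$ for all $j$. Since $dy=\eps^Q\,dv\,dw$, every $\chi\colon\M\to[0,1]$ supported in $E$ satisfies
\begin{equation}\label{eq:rescaled}
\int\chi e_f\,d\mu=\frac12\iiint\chi\kappa_n\Big(\frac{f(y)-f(x)}{\eps}\Big)^2dx\,dv\,dw+O(\eps\|f\|^2).
\end{equation}
The error comes from $y\notin E'$.

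For $u\in H^1(\M)$ with $\nabla_qu=0$, let $\En^\chi(u)$ be the integral in \eqref{eq:limit} with the extra factor $\chi(x)$. The map that sends $\xi$ to its $p$-coordinates $v$ and to the $q$-coordinates $w$ of $\xi^V$ is a shear. It follows that
\begin{equation}\label{eq:local}
\En^\chi(u)=\frac12\iiint\chi\kappa\,(v\cdot\nabla_pu)^2\,dx\,dv\,dw .
\end{equation}
Below, $(\chi_i)$ is a fixed locally finite partition of unity on $\M_0$, each member of which is supported in such a cube $E$.

\subsection{Proof of Proposition \ref{prop:liminf}}

\textbf{1. Compactness.} Let $E$ be a closed cube in any chart of $\M$, adapted or not. Since $d^2\lesssim d_g$, the inequality \eqref{eq:twopoint} applies whenever $x\in E$ and $|y-x|\le c\eps$, for a small $c>0$. Let $\tilde f_n$ be a mollification of $f_n$ at scale $c\eps$. Both $\eps^2|\nabla\tilde f_n(x)|^2$ and $|\tilde f_n(x)-f_n(x)|^2$ are bounded by a constant times the average of $(f_n(y)-f_n(x))^2$ over $|y-x|\le c\eps$. Hence
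\begin{equation}\label{eq:mollify}
\int_EZ_\eps\big(|\nabla\tilde f_n|^2+\eps^{-2}|\tilde f_n-f_n|^2\big)\,dx\lesssim\En_n(f_n).
\end{equation}
The interiors of finitely many such cubes cover $\M$. Since $Z_\eps\gtrsim1$, Rellich's theorem shows that $(f_n)$ is precompact. If $f_n\to u$, then $u\in H^1(\M)$ and $\tilde f_n\rightharpoonup u$ in $H^1(E)$.

\textbf{2. The constraints.} For fixed $t$ we eventually have $Z_\eps\ge Z_t$. So \eqref{eq:mollify} and weak lower semicontinuity bound $\int_EZ_t|\nabla u|^2$ uniformly in $t$. Since $Z_t$ increases to $\infty$ outside $\M_0$, we get $\dd u=0$ almost everywhere there. In an adapted chart, \eqref{eq:translate} shows that $\eps^{-1/2}\big(f_n(\cdot+(0,\sqrt\eps w))-f_n\big)\to0$ in $L^2_{\mathrm{loc}}$. Hence $\nabla_qu=0$.

\textbf{3. The lower bound.} Fix $\chi=\chi_i$ and $R>0$, and pass to a subsequence that realizes $\liminf\int\chi e_{f_n}d\mu$. Split the difference quotient in \eqref{eq:rescaled} as $G_n'+G_n''$, where
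\[ G_n'=\frac{f_n(p+\eps v,q+\sqrt\eps w)-f_n(p,q+\sqrt\eps w)}{\eps},\qquad G_n''=\frac{f_n(p,q+\sqrt\eps w)-f_n(p,q)}{\eps}. \]
By \eqref{eq:translate}, both are bounded in $L^2(E_R)$, where $E_R=E\times\{|v|\le R\}\times\{|w|\le R\}$. Moving the difference quotient onto a smooth test function shows that $G_n'\rightharpoonup v\cdot\nabla_pu$. Along a further subsequence, $G_n''$ converges weakly to some $G''(x,w)$, which does not depend on $v$.

The factors $\sqrt{\chi\kappa_n}$ converge boundedly in measure, so $\sqrt{\chi\kappa_n}\,(G_n'+G_n'')$ converges weakly as well. Thus
\[ \liminf\int\chi e_{f_n}\,d\mu\ge\frac12\int_{E_R}\chi\kappa\,(v\cdot\nabla_pu+G'')^2\ge\frac12\int_{E_R}\chi\kappa\,(v\cdot\nabla_pu)^2 . \]
The last inequality holds because $\kappa$ is even in $v$, so that the cross term vanishes. Letting $R\to\infty$ gives the lower bound $\En^{\chi}(u)$. Summing over finitely many $\chi_i$ and taking the supremum gives $\En(u)\le\liminf\En_n(f_n)$. In particular, $u\in\Dom$.

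\textbf{4. The degree measure.} Suppose that $1/J\in L^\alpha$, and let $s=2\alpha/(\alpha-1)$. Since $\alpha>m/2$, the space $H^1$ embeds compactly in $L^s$. On each cube from Step 1, \eqref{eq:degree} and \eqref{eq:mollify} give
\[ \int_E(f_n-u)^2\omega_n\,d\mu\lesssim\eps^2\En_n(f_n)+\|1/J\|_{L^\alpha}\|\tilde f_n-u\|_{L^s(E)}^2\to0 . \]
On a cube in an adapted chart, $\omega_n=\tilde P^{-1}\iint\kappa_n\,dv\,dw+O(\eps)$ converges in measure to $\omega$. The set $\M_0$ has full measure, because $1/J$ is finite almost everywhere. Finally, $u^2\omega_n\lesssim u^2/J\in L^1$. So $\int u^2\omega_n\,d\mu\to\int u^2\omega\,d\mu$ by dominated convergence, and the last assertion follows. \qed

\subsection{Proof of Proposition \ref{prop:limsup}}

\textbf{1. Domination.} Let $B\subset\M$ be a Borel set and $0<r<r_0$, and let $B^r$ be the $r$-neighborhood of $B$ for $d_g$. We claim that for $u\in\Dom$,
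\begin{equation}\label{eq:dominate}
\int_Be_u\,d\mu\le C\int_{B^r\cap\M_0}\frac{|\dd u|_\beta^2}{J}\,dV_g+C_r\,\eps\|u\|^2,
\end{equation}
where $C$ does not depend on $B$ or $r$. By \eqref{eq:kernel}, the pairs with $d_g(x,y)\ge r$ contribute at most the last term.

For the other pairs, write $y=\exp_x\xi$ with $|\xi|<r$, so that $d\mu(x)\,d\mu(y)\lesssim dV_g(x)\,d\xi$. With $\gamma(t)=\exp_x(t\xi)$, we have
\[ (u(y)-u(x))^2\le\int_0^1\dd u(\gamma'(t))^2\,dt \]
for almost every $(x,\xi)$. This is clear for smooth $u$. It extends to $H^1(\M)$ by approximation, because the geodesic flow preserves the measure $dV_g\,d\xi$ on $T\M$.

For fixed $t$, use the same invariance to change variables to $(z,\zeta)=(\gamma(t),\gamma'(t))$. Then $z\in B^r$, and \eqref{eq:taylor} and \eqref{eq:kernel} give $K_n(x,y)\lesssim(1+\rho_z(\zeta)/\eps)^{-j}$ for any fixed $j>Q+2$. For almost every $z\notin\M_0$ we have $\dd u_z=0$. For almost every $z\in\M_0$ we have $\dd u_z(\zeta)^2\le|\dd u|_\beta^2(z)\,\rho_z(\zeta)^2$. By Lemma \ref{lem:volume}, the integral over $\zeta$ is
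\[ \lesssim\eps^{Q+2}\,|\dd u|_\beta^2(z)\,Z_\eps(z)\le\eps^{Q+2}\,|\dd u|_\beta^2(z)/J(z). \]
This proves \eqref{eq:dominate}. Taking $B=\M$ and using \eqref{eq:comparable} gives $\En_n(u)\lesssim\En(u)+\|u\|^2$.

\textbf{2. Convergence.} In an adapted chart, $u$ is an $H^1$ function of $p$ alone. For fixed $(v,w)$, the difference quotient in \eqref{eq:rescaled} converges to $v\cdot\nabla_pu$ in $L^2(E)$. Its $L^2$ norm on $\{x\in E:y\in E'\}$ is $O(|v|)$. Dominated convergence in $(v,w)$ and \eqref{eq:local} give $\int\chi_ie_u\,d\mu\to\En^{\chi_i}(u)$.

Given a compact set $A\subset\M_0$, let $\chi$ be a finite sum of the $\chi_i$ that equals $1$ near $A$. Apply \eqref{eq:dominate} to $B=\{\chi<1\}$, with $r$ so small that $B^r$ misses $A$. We obtain
\[ \En^\chi(u)\le\liminf\En_n(u)\le\limsup\En_n(u)\le\En^\chi(u)+C\int_{\M_0\setminus A}\frac{|\dd u|_\beta^2}{J}\,dV_g . \]
Letting $A$ exhaust $\M_0$ gives $\En_n(u)\to\En(u)$.

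\textbf{3. Averaging.} The kernel $K_n$ is constant on each $U_i\times U_j$, so Jensen's inequality gives $\En_n(\Av_nu)\le\En_n(u)$. The inequality \eqref{eq:twopoint} applies to any two points of the same cell. Averaging it over $y\in U_i$, integrating over $x\in U_i$ and summing over $i$ gives $\|u-\Av_nu\|^2\lesssim\eps^2\En_n(u)$. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}
Since the rank is constant, $\M_0=\M$ and $\omega_n\asymp Z_\eps\asymp1$. Both discrete norms in \eqref{eq:forms} are therefore comparable to $\|\cdot\|$. Let $\lambda_k^n$ be the rescaled eigenvalues, and let $h_n$ be the function equal to $h(x_i)$ on $U_i$. Then $h_n\to h$ uniformly.

(a) Let $1\le k\le\eps^{-a/2}$. On the subspace in \eqref{eq:weyl}, Proposition \ref{prop:limsup} gives $\En_n(\Av_nu)\lesssim k^{2/a}\|u\|^2$ and $\|u-\Av_nu\|^2\lesssim\eps\|u\|^2$. By the min-max principle, $\lambda_k^n\lesssim k^{2/a}$.

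Let $f_n$ attain $R_{k_n}(h)$. Then $\|f_n\|$ is bounded, so $\En_n(f_n)=O(k_n^{2/a})=o(1/\eps)$. By \eqref{eq:translate}, in every adapted chart,
\[ \eps^{-1/2}\big(f_n(\cdot+(0,\sqrt\eps w))-f_n\big)\to0\quad\text{in }L^2_{\mathrm{loc}} . \]
Thus every weak limit point of $(f_n)$ belongs to $\mathcal H$. The claim follows from the weak lower semicontinuity of the norm.

(b) Cover $\M$ by finitely many closed cubes in adapted charts, and fix a small $\tau>0$. Divide each cube into congruent boxes with sides $\asymp\tau\sqrt\eps$ in $p$ and $\asymp\tau$ in $q$. There are $O(\tau^{-m}\eps^{-a/2})$ boxes in total. Two points of one box differ by $(\eps v,\sqrt\eps w)$ with $|v|+|w|\lesssim\tau/\sqrt\eps$.

Suppose that $f$ has Lebesgue mean zero on every box $B$. Averaging \eqref{eq:translate} over these translations gives, for large $n$,
\[ \|f\|^2\lesssim\sum_B\frac1{|B|}\int_B\int_B(f(x)-f(y))^2\,dx\,dy\lesssim\tau^2\eps\,\En_n(f). \]
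Eventually $k_n$ exceeds the number of boxes, and then the min-max principle gives $\lambda_{k_n}^n\gtrsim1/(\tau^2\eps)$.

If $h$ is Lipschitz for $d_g$, then $(h_n(x)-h_n(y))^2\le C_h(d^2(x,y)+\eps)$. By \eqref{eq:kernel} and Lemma \ref{lem:volume}, $\En_n(h_n)\lesssim C_h/\eps$. Projecting $h_n$ onto the first $k_n$ eigenvectors gives
\[ R_{k_n}(h)\lesssim\En_n(h_n)/\lambda_{k_n}^n\lesssim C_h\tau^2 . \]
Since $\tau$ is arbitrary, $R_{k_n}(h)\to0$. The case of continuous $h$ follows by uniform approximation. \qed

\end{document}
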